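# Secret Sketches and Differential Privacy: Samples, Time, and Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Upadhyay (2014) asked for lower bounds on the sampling complexity and multiplicative noise of differentially private mechanisms. We answer this question for mechanisms that publish $\Phi A+\sigma Z$, where $\Phi$ is a secret, data-independent sketch and $Z$ is a standard Gaussian matrix. As in Blocki *et al.* (FOCS 2012), neighbouring inputs differ in one row by a vector of norm at most one, and privacy must hold for all inputs whose singular values exceed a threshold.

Let $\sigma_G$ be the noise level of the Gaussian mechanism, with $\varepsilon\le1$. Consider $d\times d$ inputs, with $d$ a power of two, and sketches with $r\le d$ rows, asymptotically unit columns and asymptotically equal singular values. The least noise attainable with $b\le rd$ real random samples and any number of coin tosses is
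$$\sigma^2=\big(1-b/(rd)+o(1)\big)\,\sigma_G^2,$$
as $r\to\infty$ and $\delta/\varepsilon\to0$, for a large enough threshold. The lower bound holds for every threshold. If $r=d$, $b\le d^2/2$, and only the Gram matrix of the output is published, the optimal factor is $\sqrt{1-2b/d^2}+o(1)$.

The same argument bounds the run time. For $r=\Theta(d)$, saving any constant fraction of the noise takes $\Omega(d^\omega)$ arithmetic operations, even with free preprocessing. These proofs use arbitrarily large inputs. For bounded integer inputs and fixed-point sketches, we prove an entropy lower bound and a reduction from multiplication by an arbitrary fixed $0/1$ matrix.

**Keywords.** Differential privacy, Johnson-Lindenstrauss transform, Sampling complexity, Tensor rank.

## 1 Introduction

A random projection can be made private in two ways. Kenthapadi *et al.* [11] publish the projection matrix and add the noise of the Gaussian mechanism. Blocki *et al.* [5] keep a dense Gaussian projection secret and add no noise, provided the singular values of the input are large. The first method permits a fast transform. The second gets its privacy from the transform, which is expensive to sample and to apply.

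Upadhyay [15] proposed to get both benefits from a circulant matrix with $n$ Gaussian samples, and posed lower bounds on sampling complexity and multiplicative noise as an open problem. His privacy theorem is incorrect, as Proposition 9 shows. A counterexample leaves the real question open, however. Some other structured sketch might supply most of the privacy, with a little additive noise supplying the rest. How much noise can a secret sketch save, given its number of samples or its run time?

We show that a sketch with $b$ real samples, applied to inputs with $d$ columns, can hide only a subspace of dimension $b/(d-1)$. Outside that subspace it is no more private than a public sketch. This gives a lower bound on the noise (Theorem 3), and a simple construction attains the bound, including its leading constant (Theorem 6). For an $n\times n$ near-isometry applied to square inputs, $O(n)$ samples save a vanishing fraction of the noise variance. Halving the variance takes about $n^2/2$ samples and $\Omega(n^\omega)$ operations.

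OUR TECHNIQUES. The adversary picks a random direction $u$ and an input that is very large on $u^\perp$. The output then reveals the sketch on $u^\perp$, so two sketches consistent with it differ by a matrix $yu^{\mathsf T}$. Since $u$ is random, Sard's theorem shows that this coincidence survives when $u$ is moved. Each such $y$ therefore contributes $d-1$ tangent directions to the family of possible sketches.

Few samples mean few tangent directions. A short circuit means that multiplication by tangent directions has low tensor rank. In either case the vectors $y$ span a small subspace. The adversary projects it away and is left with an ordinary Gaussian mechanism.

OVERVIEW OF THE CONSTRUCTION. The proof suggests concentrating all the samples in a few rows. We take a subsampled Hadamard transform and add a small dense Gaussian perturbation to $\rho$ of its $r$ rows. Those rows protect themselves, and the remaining rows have squared sensitivity $1-\rho/r$.

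TECHNIQUES USED FOR BOUNDED INPUTS. At finite precision we replace dimension by entropy. A sketch that saves noise must help to protect many independent input bits, so its entropy is large. We then show that every matrix is, modulo a prime, a short linear combination of shifted samples from any distribution of large entropy.

| Method | Real samples in the secret sketch | $\sigma^2/\sigma_G^2$ |
|---|---|---|
| Public sketch [11] | none | $1$ |
| Dense Gaussian sketch [5] | $rd$ | $0$ |
| Circulant sketch [15] | $d$ | $0$ claimed; see Proposition 9 |
| This paper, construction | $b$ | $1-b/(rd)+o(1)$ |
| This paper, lower bound | $b$ | at least $1-b/(rd)-o(1)$ |

Table 1: Noise for $d\times d$ inputs and $r\le d$. The last two rows refer to the regime of equation (4).

RELATED WORK. Sheffet [14] and Lev *et al.* [13] analyse secret Gaussian sketches with additive noise. Lev *et al.* [12] accelerate them by applying a fast public sketch first, keeping a dense Gaussian stage. In a subsequent manuscript, Upadhyay [16] gives counterexamples for several named transforms used without noise.

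The closest lower bounds are those of Das and Dasgupta [9], which assume a public sketch. They also show that a secret CountSketch saves noise when every input row has bounded norm. This does not conflict with our results: like [5, 15], we bound only the change in a row. Mechanisms other than sketches can use very few random bits [7, 10], so some restriction on the form of the mechanism is needed.

Counting parameters against free preprocessing is classical [6, 18], as is differentiating a circuit [3]. Lemma 8 uses a block-source argument in the style of Chor and Goldreich [8]. Its purpose resembles that of worst-case to average-case reductions such as [1], but it starts from a family that may be an exponentially small fraction of all matrices.

## 2 Preliminaries, Notations, and Basic Definitions

NOTATIONS. Inputs are real $n\times d$ matrices with $n\ge d\ge2$. A *sketch* is a random $r\times n$ matrix $\Phi$ whose distribution does not depend on the input. We write $\Psi$ for the matrix of its first $d$ columns, and $\psi_i$ for column $i$. The mechanism under study is
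$$\mathcal M(A)=\Phi A+\sigma Z,$$
where $Z$ is independent of $\Phi$ and has i.i.d. standard Gaussian entries. Entropy is measured in nats.

PRIVACY MODEL USED IN THIS PAPER. Throughout, $0<\varepsilon\le1$ and $0<\delta<1$. Two inputs are *neighbours* if they differ by $e_iv^{\mathsf T}$ with $\|v\|\le1$. Our lower bounds only use neighbours that differ in one entry.

**Definition 1.** A mechanism is $(\varepsilon,\delta)$-*private on* a set $\mathcal A$ if
$$\Pr[\mathcal M(A)\in S]\le e^\varepsilon\Pr[\mathcal M(A')\in S]+\delta$$
for all neighbours $A,A'\in\mathcal A$ and all Borel sets $S$. It is private *above* $w$ if $\mathcal A$ consists of all inputs whose singular values are at least $w$.

The *advantage* of a test $f$ with values in $[0,1]$, between distributions $\mu_1$ and $\mu_0$, is $\mathbb E_{\mu_1}f-e^\varepsilon\mathbb E_{\mu_0}f$. Privacy bounds the advantage between neighbours by $\delta$.

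For two Gaussians with equal covariance and squared Mahalanobis distance $x$, the likelihood-ratio test has the largest advantage. Its value is [2]
$$h(x)=\Pr\Big[g>\tfrac{\varepsilon}{\sqrt x}-\tfrac{\sqrt x}2\Big]-e^\varepsilon\Pr\Big[g>\tfrac{\varepsilon}{\sqrt x}+\tfrac{\sqrt x}2\Big]=\int_0^{\sqrt x}\varphi\Big(\frac\varepsilon t-\frac t2\Big)\,dt,$$
where $g$ is a standard Gaussian with density $\varphi$. The second equality follows by differentiation. Define $\sigma_G$ by $h(1/\sigma_G^2)=\delta$. This is exactly the noise needed by a public sketch with unit columns.

**Lemma 1.** We have $h(\varepsilon^2/2)\ge\varepsilon/90$. If $\Delta\in[0,2]$ is random, $\sigma>0$, and $\mathbb E\,h(\Delta/\sigma^2)\le\delta$, then
$$\mathbb E\Delta\le\sigma^2/\sigma_G^2+180\,\delta/\varepsilon.$$

The proof is in Appendix A.1.

RESOURCES AND UTILITY. An *analytic family* is a real-analytic map $F$ on a countable disjoint union $\Theta$ of second-countable real-analytic manifolds.

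**Definition 2.** A sketch *uses $b$ real samples* if it lies almost surely in the image of an analytic family whose manifolds have dimension at most $b$.

It has *cost $s$* if, for almost every value of $\Phi$, some straight-line program computes $A\mapsto\Phi A$ on a non-empty open set of inputs using at most $s$ operations from $\{+,-,\times,/\}$. The program and its real constants may depend arbitrarily on $\Phi$.

The first notion allows $b$ reals with any joint distribution and any number of coin tosses, followed by finitely many arithmetic operations, roots, comparisons and roundings. The second covers algebraic computation trees of depth $s$, since some path is followed by an open set of inputs. Neither notion charges for $Z$.

**Definition 3.** Let $1\le m\le k\le d$ and $\eta,\nu\in[0,1)$. A sketch is $(k,m,\eta,\nu)$-*balanced* if, with probability at least $1-\nu$, its first $k$ columns have squared norms at most $1+\eta$ and form a matrix with $m$ singular values at least $\sqrt{(1-\eta)k/m}$.

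Suppose that a Johnson-Lindenstrauss transform preserves each squared norm to within a factor $1\pm\eta/2$, except with probability $9^{-k}\nu$. The standard $1/4$-net argument [17] shows that it is $(k,k,\eta,\nu)$-balanced. For $n=d$, a normalized Hadamard transform subsampled to $r$ distinct rows is $(d,r,0,0)$-balanced.

ALGEBRA AND GEOMETRY. Let $R(a,b,c)$ be the real tensor rank of multiplying an $a\times b$ matrix by a $b\times c$ matrix. It is monotone and subadditive in each argument. It also satisfies $R(d,d,d)\ge d^\omega$, where $\omega$ is the matrix multiplication exponent [6].

We use two facts from geometry. The zero set of an analytic map is a countable union of analytic submanifolds [4]. By Sard's theorem, for a smooth map from a second-countable manifold to $\mathbb R^d$, almost every $u\in\mathbb R^d$ has the property that the differential is onto at every preimage of $u$.

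**Lemma 2.** Let $F$ be an analytic family with values in a finite-dimensional space $\mathcal V$, and let $\beta:\mathbb R^\ell\times\mathbb R^d\to\mathcal V$ be bilinear. Let $X\in\mathcal V$ be random and independent of $u\sim\mathcal N(0,I_d)$. Almost surely, whenever $F(\theta)=X+\beta(y,u)$ and $v\in\mathbb R^d$, there are a tangent vector $\dot\theta$ at $\theta$ and a vector $\dot y$ such that
$$dF_\theta(\dot\theta)=\beta(\dot y,u)+\beta(y,v).\tag{1}$$

*Proof.* Fix $X$. The set $\{(\theta,y,u):F(\theta)=X+\beta(y,u)\}$ is a countable union of analytic submanifolds. Apply Sard's theorem to the projection of each onto $u$. For almost every $u$, every point above $u$ has, for each $v$, a tangent vector of the form $(\dot\theta,\dot y,v)$. Differentiating the defining equation along it gives (1).

The pairs $(X,u)$ for which the conclusion fails form the projection of a set defined by continuous equations and rank conditions. That set is $\sigma$-compact, so its projection is Borel. Fubini's theorem completes the proof. □

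## 3 Secret Sketches and Differential Privacy

We prove the lower bound first, then give the matching construction, and finally treat bounded inputs.

**Theorem 3.** *Lower Bound.* Let $\Phi$ be $(k,m,\eta,\nu)$-balanced, and let $\mathcal M$ be $(\varepsilon,\delta)$-private above some $w\ge0$. Then
$$\frac{\sigma^2}{\sigma_G^2}\ \ge\ (1-\nu)(1-\eta)\Big(1-\frac\rho m\Big)-\frac{180\,\delta}\varepsilon\tag{2}$$
in each of the following cases.

1. $\Phi$ uses $b$ real samples, and $\rho=\lfloor b/(d-1)\rfloor$.
2. $\Phi$ has cost $s$, and $\rho$ is the largest integer with $R(\rho,d-1,d)\le2s$.

The bound does not involve $w$ or the number of coin tosses. Raising the singular values cannot circumvent it, and neither can further random signs and permutations.

*Proof.* Assume $\sigma>0$. The case $\sigma=0$ follows by adding noise as post-processing and letting it tend to zero.

Draw $u\sim\mathcal N(0,I_d)$ independently of $\Phi$. Let $P$ be the orthogonal projection onto $u^\perp$, and put $\mathcal O=(u,\Psi P)$. Consider the support of the conditional distribution of $\Psi u$ given $\mathcal O$. The *hidden subspace* $U\subseteq\mathbb R^r$ is the span of the differences of points in this support. Let $Q$ be the orthogonal projection onto $U^\perp$.

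The subspace $U$ is a Borel function of $\mathcal O$: it is the range of the covariance matrix of the conditional distribution reweighted by $e^{-\|x\|^2}$. Given $\mathcal O$, the vector $Q\Psi u$ is almost surely constant. Hence
$$Q\Psi=Q\Psi P+Q\Psi uu^{\mathsf T}/\|u\|^2$$
is also a function of $\mathcal O$, almost surely.

**Lemma 4.** In both cases of the theorem, $\dim U\le\rho$ almost surely.

*Proof.* Let $F$ be any analytic family whose image contains $\Psi$ almost surely. We first show that, almost surely, every $\theta$ with $F(\theta)=\Psi$ satisfies
$$U\otimes u^\perp:=\operatorname{span}\{yv^{\mathsf T}:y\in U,\ v\perp u\}\ \subseteq\ \{dF_\theta(\dot\theta)P:\dot\theta\in T_\theta\Theta\}.\tag{3}$$

Given $\mathcal O$, draw further independent copies $\Psi^{(1)},\Psi^{(2)},\dots$ from the conditional distribution of $\Psi$. Each pair $(u,\Psi^{(j)})$ is distributed as $(u,\Psi)$, so each $\Psi^{(j)}$ is independent of $u$.

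Since $\Psi^{(j)}P=\Psi P$, we have $\Psi=\Psi^{(j)}+y_ju^{\mathsf T}$, where $y_j=(\Psi u-\Psi^{(j)}u)/\|u\|^2$. Almost surely the points $\Psi^{(j)}u$ are dense in the conditional support, which contains $\Psi u$. Thus the $y_j$ span $U$.

Apply Lemma 2 with $X=\Psi^{(j)}$ and $\beta(y,u)=yu^{\mathsf T}$. For $v\perp u$, multiplying (1) by $P$ on the right gives $dF_\theta(\dot\theta)P=y_jv^{\mathsf T}$. The right side of (3) is a linear space, so (3) follows.

*Samples.* Take the family from Definition 2, restricted to the first $d$ columns. Comparing dimensions in (3) gives $(d-1)\dim U\le b$.

*Cost.* Differentiate the program for $A\mapsto\Phi A$ at a point of its open set. This gives a circuit for the same linear map with at most $s$ gates, each a linear combination of two earlier values.

There are finitely many possible wirings. For one wiring, let $\theta\in\mathbb R^{2s}$ list the edge coefficients, and let $C_\theta$ be the linear map computed. The $\theta$ for which $C_\theta$ is left multiplication by some matrix form an algebraic set. Split this set into analytic submanifolds, and let $F(\theta)$ be the first $d$ columns of that matrix. Taking all wirings together gives an analytic family whose image contains $\Psi$ almost surely.

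For an edge $a$, let $\ell_a$ be the linear form computed at its tail. Let $V_a$ be the change in the output caused by adding $1$ at its head. Then $\partial C_\theta(A)/\partial\theta_a=\ell_a(A)V_a$.

Identify $B\in\mathbb R^{d\times d}$ with the input obtained by appending zero rows. Differentiating $F(\theta)B=C_\theta(B)$ along a tangent vector gives
$$dF_\theta(\dot\theta)\,B=\sum_{a=1}^{2s}\dot\theta_a\,\ell_a(B)\,V_a.$$
Fix $\theta$ with $F(\theta)=\Psi$. By (3), there is a linear map $X\mapsto\dot\theta(X)$ on $U\otimes u^\perp$ with $dF_\theta(\dot\theta(X))P=X$. For every $B$ with $PB=B$, it follows that
$$XB=\sum_{a=1}^{2s}\dot\theta_a(X)\,\ell_a(B)\,V_a.$$
In orthonormal bases of $U$ and $u^\perp$, this is a bilinear algorithm showing $R(\dim U,d-1,d)\le2s$. □

The next lemma says that secrecy gives no protection outside $U$.

**Lemma 5.** For every $i\le d$, we have $\mathbb E\,h(\|Q\psi_i\|^2/\sigma^2)\le\delta$.

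*Proof.* Fix $u$ outside a null set. Put $\hat u=u/\|u\|$, and let the columns of $V$ be an orthonormal basis of $u^\perp$. For $K\ge w+1$ and $t\in\{0,1\}$, let
$$A_t=\big(\,KV\ \big|\ (w+1)\hat u+te_i\,\big),$$
with $n-d$ zero rows appended. These inputs differ by $1$ in one entry, and their singular values are at least $w$.

Divide the first $d-1$ columns of $\mathcal M(A_t)$ by $K$. The result is $(\Psi V+\sigma Z'/K,\ x_t)$, where $Z=(Z'\mid z)$ and
$$x_t=(w+1)\Psi\hat u+t\psi_i+\sigma z.$$
Let $K\to\infty$. By dominated convergence, every continuous test has advantage at most $\delta$ between $(\Psi V,x_1)$ and $(\Psi V,x_0)$. The same holds for every Borel test, by approximation in $L^1$ of the sum of the two distributions.

The matrix $\Psi V$ determines $\mathcal O$, and hence $Q$ and $Q\Psi$. A test can therefore compute
$$Qx_t-(w+1)Q\Psi\hat u=tQ\psi_i+\sigma Qz,$$
and it knows $Q\psi_i$. Conditionally on $\Psi$, the likelihood-ratio test has advantage $h(\|Q\psi_i\|^2/\sigma^2)$. Average over $\Psi$ and $u$. □

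By Lemma 4, the matrix $(I-Q)\Psi$ has rank at most $\rho$. On the event of Definition 3, the Eckart–Young theorem applied to the first $k$ columns gives
$$\sum_{i\le k}\|Q\psi_i\|^2\ge(m-\rho)(1-\eta)k/m.$$
Choose $i\le k$ uniformly. Let $\Delta=\|Q\psi_i\|^2$ on that event, and $\Delta=0$ otherwise. Then $0\le\Delta\le2$ and $\mathbb E\Delta\ge(1-\nu)(1-\eta)(1-\rho/m)$. Lemma 5 gives $\mathbb E\,h(\Delta/\sigma^2)\le\delta$, and Lemma 1 gives (2). □

> **Construction of $\Phi$.** Let $n=d$ be a power of two. Let $0\le\rho\le r\le d$ and $0<\eta<1$.
>
> 1. Set $\Phi_0=\sqrt{d/r}\,\Pi WD$. Here $D$ is a diagonal matrix of random signs, $W$ is the normalized Walsh-Hadamard matrix, and $\Pi$ selects $r$ distinct random rows.
> 2. Draw a $\rho\times d$ standard Gaussian matrix $G$, and set $\lambda=\eta/(9\sqrt d)$.
>
> Obtain $\Phi$ by adding $\lambda G$ to the first $\rho$ rows of $\Phi_0$.

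Figure 1: A Sketch that Attains the Lower Bound

**Theorem 6.** *Privacy and Utility Guarantee.* The sketch in Figure 1 uses $\rho d$ real samples and is $(d,r,\eta,e^{-d/2})$-balanced. It can be applied with $O(d^2\log d)$ operations and one product of a $\rho\times d$ matrix by a $d\times d$ matrix. If
$$\sigma^2=(1-\rho/r)\,\sigma_G^2,$$
then $\mathcal M$ is $\big(\varepsilon,\ \delta+5\sqrt d/(\eta w)\big)$-private above every $w\ge2$.

*Proof.* The resource bounds are immediate. With probability at least $1-e^{-d/2}$, we have $\|G\|\le3\sqrt d$ [17], and hence $\|\Phi-\Phi_0\|\le\eta/3$. The matrix $\Phi_0$ has unit columns and $r$ singular values equal to $\sqrt{d/r}$. Balance follows from $(1+\eta/3)^2\le1+\eta$ and $(1-\eta/3)^2\ge1-\eta$.

For privacy, condition on $\Phi_0$ and consider neighbours $A$ and $A'=A+e_iv^{\mathsf T}$. The first $\rho$ output rows are independent of the others. Every entry of $\Phi_0$ is $\pm1/\sqrt r$, so the last $r-\rho$ rows form a Gaussian mechanism with squared sensitivity $1-\rho/r$. They are therefore $(\varepsilon,\delta)$-private.

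It remains to show that the distribution of the first $\rho$ rows changes by at most $5\sqrt d/(\eta w)$ in total variation. We prove this before noise is added.

Let $S$ consist of the first $\rho$ rows of $\Phi_0$, and put $E=e_iv^{\mathsf T}A^{-1}$. After right multiplication by $A^{-1}/\lambda$, the two outputs are $S/\lambda+G$ and $(S/\lambda+G)(I+E)$. The matrix $E$ has rank one, and $|\operatorname{Tr}E|$, $\|E\|_F$ and $\|SE\|_F$ are all at most $1/w$. The relative entropy of the second Gaussian with respect to the first is
$$\frac\rho2\Big(2\operatorname{Tr}E+\|E\|_F^2-2\ln(1+\operatorname{Tr}E)\Big)+\frac{\|SE\|_F^2}{2\lambda^2}\le\frac{3\rho}{2w^2}+\frac{81d}{2\eta^2w^2}\le\frac{42d}{\eta^2w^2}.$$
Here we used $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Pinsker's inequality completes the proof. □

We can now compare the two theorems. Let $n=d\ge r$ with $d$ a power of two, and let $r\to\infty$. Let $\eta,\nu,\delta/\varepsilon\to0$, with $\eta>0$ and $\nu\ge e^{-d/2}$. Take $w$ sufficiently large in terms of these parameters. Since $\sigma_G$ is continuous in $\delta$, the extra term in Theorem 6 can then be absorbed. Among $(d,r,\eta,\nu)$-balanced sketches with $b\le rd$ real samples,
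$$\inf\frac{\sigma^2}{\sigma_G^2}=1-\frac b{rd}+o(1).\tag{4}$$

BOUNDED INPUTS. Lemma 5 lets the input grow without bound. The next theorem needs only integer inputs of bounded size. Its parameter $\gamma$ measures how much privacy the mechanism gains from secrecy.

**Theorem 7.** *Finite Precision.* Let $w$ be a positive integer, $k\le d/2$ and $\sigma>0$. Let $\Phi$ be $(k,k,\eta,\nu)$-balanced, with entries in $2^{-p}\mathbb Z\cap[-2^p,2^p]$. Suppose that $\mathcal M$ is $(\varepsilon,\delta)$-private on the integer matrices with singular values in $[w,w+2d]$, and that
$$\gamma:=(1-\nu)\,h\big((1-\eta)/\sigma^2\big)-\delta>0.$$

1. The entropy of $\Psi$, and hence of $\Phi$, is at least $\gamma^2kd/56$.
2. Suppose that every value of $\Phi$ has a Boolean circuit of size $s$ computing $\Phi A$ exactly on these inputs. Then for every fixed $X\in\{0,1\}^{r\times d}$, the integer product $XB$ can be computed from $B\in\{0,1\}^{d\times d}$ by a Boolean circuit of size
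$$\frac r{\gamma^2k}\,(s+rd)\cdot\operatorname{poly}\big(p,\log(rdw/\gamma)\big).$$

For fixed $\varepsilon,\delta$ and small enough $\eta,\nu$, any $\sigma\le0.99\,\sigma_G$ gives $\gamma=\Omega(1)$. For arbitrarily small $\delta$, Lemma 1 gives $\gamma\ge\varepsilon/360$ whenever $\sigma\le1/\varepsilon$, $\eta,\nu\le1/2$ and $\delta\le\varepsilon/360$. Part 2 is a non-uniform reduction, not an unconditional circuit lower bound.

*Proof.* *Part 1.* Draw $T\in\{0,1\}^{k\times(d-k)}$ uniformly. Let $A_T$ be $(w+d)I_d$ with $T$ placed in its upper right corner and zero rows appended. Since $\|T\|\le d$, this is a permitted input. Put $Y=\mathcal M(A_T)$.

Split $\Psi=(\Psi_1\mid\Psi_2)$ and $Y=(Y_1\mid Y_2)$ after column $k$, and let $\Psi_1^+$ be the pseudoinverse. On the event of Definition 3, each entry of $\Psi_1^+(Y_2-(w+d)\Psi_2)$ is the corresponding entry of $T$ plus a Gaussian of variance at most $\sigma^2/(1-\eta)$. Thus, for each position $\alpha$, some test $f(Y,\Psi)$ has advantage at least $\delta+\gamma$ between $T_\alpha=1$ and $T_\alpha=0$.

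Order the positions, and draw $\Psi'$ from the conditional distribution of $\Psi$ given $(Y,T_{<\alpha})$. The test $f(Y,\Psi')$ uses only the output and other input bits. By privacy, its advantage is at most $\delta$.

Each advantage is the expectation of $2f\cdot(T_\alpha-e^\varepsilon(1-T_\alpha))$, whose range has length at most $2(1+e)$. The relative entropy of $(T_\alpha,Y,T_{<\alpha},\Psi)$ with respect to $(T_\alpha,Y,T_{<\alpha},\Psi')$ is $I_\alpha=I(T_\alpha;\Psi\mid Y,T_{<\alpha})$. Pinsker's inequality gives $\gamma\le2(1+e)\sqrt{I_\alpha/2}$, so $I_\alpha\ge\gamma^2/28$. By the chain rule,
$$H(\Psi)\ge I(T;\Psi\mid Y)=\sum_\alpha I_\alpha\ge\gamma^2kd/56.$$

*Part 2.* A *shift* of a matrix translates its entries by a vector in $\mathbb Z^2$. Entries that leave the array are discarded, and vacated positions are filled with zeros. We prove the following lemma in Appendix A.2.

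**Lemma 8.** Let $q$ be prime and $0<\tau\le1$. Let $\Xi\in\mathbb F_q^{r\times d}$ be random with $H(\Xi)\ge\tau rd$. Then every matrix in $\mathbb F_q^{r\times d}$ is a linear combination of $O(\tau^{-1}\log(q/\tau)\log(qrd))$ shifts of matrices in the support of $\Xi$.

Let $q$ be the least prime above $\max(2\cdot4^p,d)$. The matrix $\Xi=2^p\Psi\bmod q$ determines $\Psi$. By part 1, Lemma 8 applies with $\tau=\gamma^2k/(56r)$. Use it to decompose $X$.

To multiply $B$ by a shift of a value of $\Xi$, shift the rows of $B$ to get a $0/1$ matrix $B'$, compute $\Xi B'$, and shift the rows of the result. The middle step takes one use of a sketching circuit, because $(w+d)I_d+B'$ with zero rows appended is a permitted input and
$$\Psi B'=\Psi\big((w+d)I_d+B'\big)-(w+d)\Psi.$$
The last matrix is hardwired. Each term needs $O(rd)$ further operations on integers of $O(p+\log(wd))$ bits. Summing the terms gives $XB\bmod q$, which determines $XB$ since $q>d$. □

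## 4 Implications of the Trade-off

**Circulant Sketches.** The sketch of [15, Figure 1] is $\Phi=\Pi CWD$. Here $n$ is a power of two, $\Pi$ samples $r$ rows independently, and $C_{ij}=g_{i+j-1}$ for a standard Gaussian vector $g$ indexed modulo $n$. Theorem 8 of [15] states that this sketch is private without noise.

**Proposition 9.** For every $w$, if $A\mapsto\Pi CWDA$ is $(\varepsilon,\delta)$-private above $w$, then $\delta\ge1-2^{1-r}$.

*Proof.* The vector $We_1$ is constant, and so is $CWe_1$. The vector $We_2$ alternates in sign, and $CWe_2$ is almost surely a non-zero multiple of it.

Let $A$ be $(w+1)I_d$ with zero rows appended, and let $A'=A+e_2e_1^{\mathsf T}$. The first column of $\Phi A$ is always constant. The first column of $\Phi A'$ is almost surely non-constant when $\Pi$ selects rows of both parities, which happens with probability $1-2^{1-r}$. □

Theorem 3 also limits every repair that keeps the number of samples. With $O(n)$ samples and $d=n$, we have $\rho=O(1)$. The samples then reduce the right side of (2) by only $O(1/m)$.

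**Run Time.** More samples do not help if the sketch must remain fast.

**Corollary 10.** Under the hypotheses of Theorem 3, a sketch of cost $s$ satisfies (2) with $\rho$ replaced by $8s\,d^{1-\omega}$. In particular, suppose that $m=\Omega(d)$ and $\eta,\nu,\delta/\varepsilon\to0$. Then $\sigma\le(1-c)\sigma_G$, for a constant $c>0$, requires $s=\Omega(d^\omega)$.

*Proof.* Take $\rho$ from case 2 of Theorem 3, and put $\rho'=\min(\rho,d)$. Since $m\le d$, inequality (2) also holds with $\rho'$. If $\rho'\ge1$, splitting a square product into blocks gives
$$d^\omega\le R(d,d,d)\le2\lceil d/\rho'\rceil\,R(\rho',d-1,d)\le8sd/\rho'.$$
Hence $\rho'\le8s\,d^{1-\omega}$ in all cases. □

Unless $\omega=2$, such a sketch with the $O(n^2\log n)$ run time sought in [15] for square inputs needs $(1-o(1))\sigma_G$ noise.

**Covariance Queries on a Matrix.** To answer directional covariance queries, it suffices to publish $\mathcal M(A)^{\mathsf T}\mathcal M(A)$. This reveals less, and the optimal trade-off changes.

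**Theorem 11.** Let $\Phi$ be $(k,m,\eta,\nu)$-balanced and use $b$ real samples. Suppose that $A\mapsto\mathcal M(A)^{\mathsf T}\mathcal M(A)$ is $(\varepsilon,\delta)$-private above some $w$. Let $\rho\le d-1$ be the largest integer with $\rho(d-1)-\binom\rho2\le b$. Then (2) holds with $\rho+1$ in place of $\rho$.

In the regime of (4), with $r=d$ and $b\le d^2/2$, the optimal noise for this release satisfies
$$\inf\frac{\sigma^2}{\sigma_G^2}=\sqrt{1-\frac{2b}{d^2}}+o(1).$$

The proof is in Appendix A.3.

## 5 Conclusion and Future Works

In the model of [5, 15], the benefit of keeping a sketch secret is confined to one subspace. Each dimension of that subspace costs $d-1$ real samples, and applying the sketch costs as much as the corresponding rectangular matrix product. For square inputs, this determines the best noise level up to lower-order terms.

Three questions remain. First, Theorem 6 needs $w$ of order $\sqrt d/(\eta\delta)$ to keep its additional error below $\delta$, and we have not optimized this threshold. Second, our attacks use inputs with long rows. They do not settle the trade-off for graphs, or for bounded rows, where secret hashing does help [9]. Third, Theorem 7 gives entropy $\Omega(kd)$ for any constant-factor saving when $\varepsilon$ and $\delta$ are fixed. The exact trade-off for bounded inputs and very small $\delta$ is open.

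## A Deferred Proofs

### A.1 Proof of Lemma 1

Put $x_0=\varepsilon^2/2$. For $t\in[\varepsilon/2,\varepsilon/\sqrt2]$, we have $0\le\varepsilon/t-t/2\le2$. Therefore
$$h(x_0)\ge(1/\sqrt2-1/2)\,\varphi(2)\,\varepsilon\ge\varepsilon/90.$$

Next, $h'(t^2)=\varphi(\varepsilon/t-t/2)/(2t)$. Its logarithmic derivative in $t$ is $\varepsilon^2/t^3-t/4-1/t$, which is non-negative when $t^2\le x_0$. Thus $h$ is convex on $[0,x_0]$.

Let $\Delta'=\Delta$ when $\Delta/\sigma^2\le x_0$, and $\Delta'=0$ otherwise. Jensen's inequality gives $h(\mathbb E\Delta'/\sigma^2)\le\delta$, so $\mathbb E\Delta'\le\sigma^2/\sigma_G^2$. Markov's inequality gives $\Pr[\Delta/\sigma^2>x_0]\le90\delta/\varepsilon$. Since $\Delta\le2$, we get $\mathbb E[\Delta-\Delta']\le180\delta/\varepsilon$. □

### A.2 Proof of Lemma 8

Order positions lexicographically. Translations preserve this order. For a distribution $\mu$ on $\mathbb F_q$, write $\operatorname{cp}(\mu)=\sum_x\mu(x)^2$. Let $\pi$ be the average, over positions $\alpha$, of $1-\mathbb E\operatorname{cp}(\Xi_\alpha\mid\Xi_{<\alpha})$.

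*Entropy forces $\pi$ to be large.* If the largest atom of $\mu$ is $1-x$, then $x\le1-\operatorname{cp}(\mu)$. Fano's inequality gives $H(\mu)\le\phi(x):=x\ln(eq/x)$. The function $\phi$ is increasing and concave on $[0,1]$, so the chain rule gives $\tau\le\phi(\pi)$.

Put $\Lambda=\ln(eq/\tau)$. Since $\ln(2\Lambda)\le\Lambda$, we have $\phi(\tau/(2\Lambda))\le\tau$. Hence $\pi\ge\tau/(2\Lambda)$.

*A random combination is nearly uniform.* For $j=1,\dots,N$, independently draw a copy $\Xi^{(j)}$ of $\Xi$, a uniform coefficient $c_j\in\mathbb F_q$, and a uniform offset $a_j\in\{1-r,\dots,r-1\}\times\{1-d,\dots,d-1\}$. Define an $r\times d$ matrix $\Sigma$ by
$$\Sigma_\alpha=\sum_{j=1}^Nc_j\,\Xi^{(j)}_{\alpha+a_j},$$
where entries outside the array are zero.

Fix $\alpha$. Condition on all coefficients and offsets, and on the entries of each $\Xi^{(j)}$ before position $\alpha+a_j$. This determines $\Sigma_{<\alpha}$. The entries $\Xi^{(j)}_{\alpha+a_j}$ remain independent, with distributions $\mu_j$ that do not depend on the coefficients.

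There are fewer than $4rd$ offsets, and each position of the array equals $\alpha+a_j$ for exactly one of them. Therefore $\mathbb E\operatorname{cp}(\mu_j)\le1-\pi/4$.

Let $\mu$ be the conditional distribution of $\Sigma_\alpha$. Its characteristic function is $\hat\mu(x)=\prod_j\hat\mu_j(c_jx)$. For $x\ne0$, independence and Parseval's identity give
$$\mathbb E|\hat\mu(x)|^2=\prod_j\mathbb E\operatorname{cp}(\mu_j)\le e^{-\pi N/4}.$$
The total variation distance of $\mu$ from uniform is at most $\frac12\big(\sum_{x\ne0}|\hat\mu(x)|^2\big)^{1/2}$. Its expectation is thus at most $\frac12\sqrt q\,e^{-\pi N/8}$.

By convexity, the same bound holds when we condition only on $\Sigma_{<\alpha}$. Summing over positions shows that $\Sigma$ is within $\frac12rd\sqrt q\,e^{-\pi N/8}$ of uniform.

For $N>8\pi^{-1}\ln(rd\sqrt q)$, this distance is below $1/2$. The support $\mathcal S$ of $\Sigma$ then contains more than half of all matrices. For any $X$, the sets $\mathcal S$ and $X-\mathcal S$ intersect, so $X$ is a combination of $2N$ shifts. □

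### A.3 Proof of Theorem 11

*The hidden subspace.* Put $\Gamma=\Psi^{\mathsf T}\Psi$. Almost surely it lies in the image of an analytic family $F$ of symmetric matrices whose manifolds have dimension at most $b$. Take $u$ and $P$ as before, and put $\mathcal O=(u,P\Gamma P)$. Let $U\subseteq u^\perp$ be the span of the differences of points in the conditional support of $P\Gamma u$ given $\mathcal O$.

Draw conditionally independent copies $\Gamma^{(j)}$. Each is independent of $u$. Since $P(\Gamma-\Gamma^{(j)})P=0$, we can write
$$\Gamma-\Gamma^{(j)}=y_ju^{\mathsf T}+uy_j^{\mathsf T}.$$
The vectors $Py_j=P(\Gamma-\Gamma^{(j)})u/\|u\|^2$ span $U$ almost surely.

Apply Lemma 2 with $\beta(y,u)=yu^{\mathsf T}+uy^{\mathsf T}$, and multiply (1) by $P$ on both sides. At any $\theta$ with $F(\theta)=\Gamma$, the image of $\dot\theta\mapsto P\,dF_\theta(\dot\theta)P$ contains $yv^{\mathsf T}+vy^{\mathsf T}$ for all $y\in U$ and $v\perp u$. With $a=\dim U$, these matrices span a space of dimension $a(d-1)-\binom a2$. Hence $\dim U\le\rho$.

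*The attack.* Use the inputs $A_t$ of Lemma 5. As $K\to\infty$, rescaled blocks of the published Gram matrix converge to $V^{\mathsf T}\Gamma V$ and $V^{\mathsf T}\Psi^{\mathsf T}x_t$. As before, every Borel test of this pair has advantage at most $\delta$.

Let the columns of $B$ be a basis of $\mathcal L=u^\perp\cap U^\perp$, chosen as a Borel function of $\mathcal O$. Both $B^{\mathsf T}\Gamma P$ and $B^{\mathsf T}\Gamma u$ are determined by $\mathcal O$, and hence so is $B^{\mathsf T}\Gamma$. The test can therefore compute
$$B^{\mathsf T}\Psi^{\mathsf T}x_t-(w+1)B^{\mathsf T}\Gamma\hat u=(\Psi B)^{\mathsf T}(t\psi_i+\sigma z).$$
Given $\Psi$, this is a Gaussian with mean $tB^{\mathsf T}\Gamma e_i$ and covariance $\sigma^2B^{\mathsf T}\Gamma B$, and the test knows both $B^{\mathsf T}\Gamma e_i$ and $B^{\mathsf T}\Gamma B$. If $\sigma=0$, it can add noise of this form itself, at an arbitrarily small level. We may thus assume $\sigma>0$.

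The squared Mahalanobis distance is $\|Q\psi_i\|^2/\sigma^2$, where $Q$ now projects onto $\Psi\mathcal L$. So Lemma 5 holds for this $Q$. The matrix $(I-Q)\Psi$ vanishes on $\mathcal L$ and has rank at most $\rho+1$. The last paragraph of the proof of Theorem 3 now gives (2) with $\rho+1$.

*The optimal value.* The definition of $\rho$ implies $(1-\rho/d)^2\ge1-2b/d^2-1/d$. With $m=d$, this gives the asymptotic lower bound.

For the upper bound, take the sketch of Figure 1 with $r=d$ and $\rho'$ perturbed rows. Multiply these rows on the left by an orthogonal matrix that makes them upper trapezoidal. This preserves balance. It also preserves the distribution of the published Gram matrix, because $Z$ is invariant under rotations.

The other rows take finitely many values, so the new sketch uses $\rho'd-\binom{\rho'}2$ real samples. Choose the largest $\rho'\le d$ for which this is at most $b$. Then $1-\rho'/d=\sqrt{1-2b/d^2}+o(1)$, and Theorem 6 completes the proof. □
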